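# Unreliable Boundary Queries Suffice for Any Constant Number of Halfspaces, but Not for Polytopes or Monotone DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

People label clear cases well and borderline cases badly. Blum, Chalasani, Goldman and Slonim (1995) modelled this by a membership oracle that may err or abstain within distance $r$ of the decision boundary, a region from which no random example is drawn. They learned intersections of two halfspaces and some restricted monotone DNF formulas. Three or more halfspaces, and general monotone DNF, were left open.

We answer both questions. For every constant $k$, intersections of $k$ halfspaces are learnable in polynomial time, under every admissible distribution and for every radius $r$, even if the oracle lies throughout the boundary region. In contrast, if local pseudorandom generators with polynomial stretch exist, then neither monotone DNF formulas nor intersections of $n^\gamma$ halfspaces, for any fixed $\gamma>0$, are learnable in polynomial time. This holds already for $r=1$ and for an oracle that abstains but never lies. Both classes are learnable with a perfect oracle. The upper bounds adapt an idea from Bary's work on 1-local queries: probing an evident example.

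## 1 Introduction

*What can be learned from a teacher who is unsure about borderline cases?* Show someone a handwritten 5 or 7 and they will name it at once. Show them an image halfway between the two and they will guess, or decline to answer. Ordinary data contains few such images. Query algorithms, however, seek them out, because they locate a boundary by asking about points ever closer to it. Baum and Lang (1992) saw a query algorithm fail with human teachers for this reason.

Blum et al. (1995) turned this observation into a learning model. The oracle is trustworthy only at distance more than $r$ from the boundary, and random examples come only from that trustworthy region. They studied two central classes that are learnable with perfect queries: intersections of halfspaces and monotone DNF formulas. Their algorithms cover two halfspaces and several subclasses of monotone DNF. To our knowledge, both general cases have remained open, including the case of three halfspaces.

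Our starting point is a different response to the same experiment. Bary (2015) learns a DNF term from an *evident* example, which satisfies that term and stays clear of the others. The learner changes one coordinate at a time and discards every coordinate whose change leaves the label positive. Wrong candidates are removed afterwards by testing them on examples. This approach suits an unreliable oracle, since one can draw conclusions from the changes that *preserve* the label without ever locating the boundary.

We obtain the following results.

- Monotone DNF formulas with evident examples are learnable despite false positives of any radius (Theorem 1). This is a short warm-up.
- Intersections of $k$ halfspaces in $\mathbb R^n$ are learnable in time $n^{O(k^2)}$ with unreliable boundary queries (Theorem 2). No evident example is assumed. We construct a point that is well inside every halfspace and discard the directions along which it can be moved far in both senses.
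- Assuming local pseudorandom generators, general monotone DNF formulas and intersections of polynomially many halfspaces are hard to learn, even if the oracle only abstains (Theorem 3).

The lower bounds use replication, as does Bary's reduction, which duplicates coordinates so that a single flip cannot carry an example from one term to another. Identical copies are not enough for us, since the learner can change them together. We use many independently keyed copies. Their average behaviour can be estimated without the keys, and the boundary region absorbs the estimation error.

## 2 Previous Work

### 2.1 PAC

One halfspace is PAC learnable by linear programming (Blumer et al., 1989). We know of no polynomial-time algorithm for an intersection of two. Alman, Patel and Servedio (2026) learn functions of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$; see also Lu (2026) for $k=2$. Other algorithms assume a margin (Klivans and Servedio, 2008; Patel and Vempala, 2026). Their running times depend on the ratio of the margin to the radius of the data. In the boundary query model this ratio may be exponentially small.

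### 2.2 Membership Queries

With perfect membership queries, monotone DNF is learnable in polynomial time (Valiant, 1984; Angluin, 1988). So are intersections of polynomially many halfspaces in $\mathbb R^n$ (Baum, 1991; Kwek and Pitt, 1998). Monotone DNF remains learnable when answers are omitted at random (Angluin and Slonim, 1994; Bshouty and Eiron, 2002), and when polynomially many answers are corrupted by an adversary (Angluin et al., 1997).

### 2.3 Boundary Queries

A boundary region is neither random nor of polynomial size, so these robustness results do not apply to it. The closest earlier results are those of Blum et al. (1995) described above. Sloan and Turán (1997) learned threshold functions with zero-one weights from an oracle that abstains within a constant radius.

### 2.4 Local Membership Queries

Awasthi, Feldman and Kanade (2013) require queries to lie near training examples. Evident examples and the duplication reduction were introduced for that model by Bary (2015) and developed by Bary-Weisberg, Daniely and Shalev-Shwartz (2020). Those works restrict where the learner may ask and assume correct answers. Here the learner may ask anywhere, and the answers are imperfect.

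### 2.5 Other Related Work

We use the algorithmic Forster transform of Diakonikolas, Kane and Tzamos (2021). Hopkins et al. (2020) combined Forster transforms with approximate normals to infer labels for one halfspace. Alman et al. (2026) repeat the transform to fix halfspaces one at a time, and our recursion has the same outline. Our new step extracts approximate normals from an unreliable oracle.

In the lower bounds, the encoding of a local generator as a DNF follows Daniely and Vardi (2021). Proving hardness by simulating the membership oracle goes back to Angluin and Kharitonov (1995). Their simulation gives exact answers, which is impossible here because exact answers make our classes learnable.

## 3 Setting

### 3.1 The PAC Model

The instance space is either $\{0,1\}^n$ with the Hamming distance or $\mathbb R^n$ with the Euclidean distance, where $n\ge2$. The learner receives independent examples $(x,h^\star(x))$, with $x$ drawn from an unknown distribution $\mathcal D$. The loss of a hypothesis $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne h^\star(x)]$. In $\mathbb R^n$, examples and queries are rational, and $B$ bounds the bit length of an example.

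### 3.2 Boundary Query Models

The *boundary region* $\partial_r$ consists of the points at distance at most $r$ from the set of points with the opposite label. An oracle is a fixed function $O$ that agrees with $h^\star$ outside $\partial_r$.

**Definition 1 (Blum et al., 1995).**

- With **unreliable boundary queries (UBQ)**, $O$ takes arbitrary values in $\{0,1\}$ on $\partial_r$, and $\mathcal D(\partial_r)=0$.
- With **incomplete boundary queries (IBQ)**, $O$ returns either the correct label or "?" on $\partial_r$, and $\mathcal D(\partial_r)=0$.
- In the **false-positive model**, $O$ is a UBQ oracle that is correct on all positive points, and $\mathcal D$ need only avoid the negative points of $\partial_r$.

**Definition 2.** An algorithm **learns** a class in one of these models if, for every target in the class and every admissible $\mathcal D$ and $O$, it returns a hypothesis of loss at most $\epsilon$ with probability at least $3/4$. It is **efficient** if its running time and the evaluation time of its hypothesis are polynomial in $n$, $B$, $1/\epsilon$ and a given bound on the description length of the target.

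Replacing "?" by 1 turns an IBQ instance into an admissible instance of both other models. Hence a UBQ algorithm also works with IBQ, and an IBQ lower bound holds in all three models.

## 4 Learning Halfspace Intersections and Monotone DNFs Using Boundary Queries

### 4.1 Definitions and Notations

We identify a monotone term $T$ with its set of variables and write $\mathrm{miss}_T(x)=\sum_{i\in T}(1-x_i)$. The distance from $x$ to the positive points of a monotone DNF is $\min_T\mathrm{miss}_T(x)$.

**Definition 3.** A point $x$ is **$r$-evident** for a term $T$ of a monotone DNF if $\mathrm{miss}_T(x)=0$ and $\mathrm{miss}_{T'}(x)>r$ for every other term $T'$.

An intersection of halfspaces is written $K=H_1\cap\dots\cap H_k$, where $H_j=\{x:\langle w_j,x\rangle\le b_j\}$ and $\|w_j\|_2=1$. The points of $K$ are positive. Put $\bar x=(x,1)$ and define linear functionals on $\mathbb R^{n+1}$ by
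$$\lambda(x,s)=s,\qquad \tau_j(x,s)=b_js-\langle w_j,x\rangle,\qquad \sigma_j=\tau_j-r\lambda .$$
We use three consequences of the UBQ model.

- **(U1)** Every positive example has $\sigma_j(\bar x)>0$ for all $j$.
- **(U2)** If $\sigma_j(\bar x)>0$ for all $j$, then $O(x)=1$.
- **(U3)** If $O(x)=1$, then $(\tau_j+r\lambda)(\bar x)\ge0$ for all $j$.

We also use two known results. The first is the algorithmic generalized Forster transform, run with a small error parameter and written in rational coordinates.

**Fact 1 (Diakonikolas et al., 2021).** Given a finite nonempty set $X\subset\mathbb Q^{n+1}\setminus\{0\}$, one can compute in polynomial time a subspace $V$ of dimension $d\ge1$ and a rational isomorphism $A:V\to\mathbb R^d$ such that
$$|X\cap V|\ge \frac{d|X|}{n+1}\qquad\text{and}\qquad \frac1{|X\cap V|}\sum_{x\in X\cap V}\frac{(Ax)(Ax)^\top}{\|Ax\|_2^2}\succeq\frac{I_d}{2d}.$$

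**Fact 2 (Blumer et al., 1989).** Fix a class of VC dimension $v$. With probability at least $7/8$, every hypothesis in the class that is consistent with $O(\frac v\epsilon\log\frac2\epsilon)$ random examples has loss at most $\epsilon$. By Sauer's lemma, applying a fixed Boolean function to $R$ members of the class gives a class of VC dimension $O(vR\log(2R))$.

### 4.2 Upper Bounds

#### Monotone DNFs with evident examples

False positives can hide the effect of every single flip at an evident example. We therefore make many changes at once, using a second example to choose them. Let $\wedge$ denote coordinatewise AND.

**Claim 1.** In the false-positive model, let $z$ be $r$-evident for $T$. Then for every $x$,
$$\mathrm{miss}_T(x)=0\ \Longrightarrow\ O(x\wedge z)=1\ \Longrightarrow\ \mathrm{miss}_T(x)\le r .$$

*Proof.* If $x$ satisfies $T$, so does $x\wedge z$. If $O(x\wedge z)=1$, then $x\wedge z$ misses at most $r$ variables of some term. Both $z$ and $x$ then miss at most $r$ variables of that term. Since $z$ is evident, the term is $T$. ∎

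**Algorithm 1.** *Input:* samples $S_1,S_2$.

1. For each positive $z\in S_1$, collect the positive $x\in S_2$ with $O(x\wedge z)=1$.
2. For each such collection, use linear programming to look for a halfspace that contains it and contains no negative example of $S_2$.
3. Return the union of the halfspaces found.

**Theorem 1.** Suppose that each term of an $s$-term monotone DNF has an $r$-evident example with probability at least $p$. Then, for every $r$, Algorithm 1 learns the formula in the false-positive model in time $\mathrm{poly}(n,s,1/p,1/\epsilon)$.

*Proof.* Take $|S_1|=\lceil p^{-1}\ln(8s)\rceil$. With probability at least $7/8$, $S_1$ contains an evident example for every term $T$. By Claim 1, its collection includes all examples in $S_2$ that satisfy $T$, and lies in the halfspace $\mathrm{miss}_T(x)\le r$. This halfspace contains no negative example, so the linear program is feasible. The output is therefore a union of at most $|S_1|$ halfspaces that is consistent with $S_2$. Fact 2 completes the proof. ∎

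#### Intersections of halfspaces

We now construct a point that plays the role of the evident example. Let $X$ be a nonempty set of positive examples. Apply Fact 1 to $\{\bar x:x\in X\}$, and put $Y=\{A\bar x:x\in X,\ \bar x\in V\}$. We restrict $\lambda,\tau_j,\sigma_j$ to $V$ and use $A$ to regard them as functionals on $\mathbb R^d$. The norm of a functional means the norm of its coefficient vector. Define
$$c=\frac1{|Y|}\sum_{y\in Y}\frac y{\|y\|_1},\qquad L=16d^2,\qquad \mu=\frac1{4d^3L}.$$

Let $\phi$ be any functional that is nonnegative on $Y$. By Fact 1, the average of $\phi(y)^2/\|y\|_2^2$ over $Y$ is at least $\|\phi\|_2^2/(2d)$. Since $\|y\|_1^2\le d\|y\|_2^2$ and $0\le\phi(y)/\|y\|_1\le\|\phi\|_\infty$, we get
$$\phi(c)\ge\frac{\|\phi\|_\infty}{2d^2}.\tag{1}$$
Each summand $\phi(y)^2/\|y\|_2^2$ is at most $\|\phi\|_2^2$. Hence at least a $1/(4d)$ fraction of the summands are at least $\|\phi\|_2^2/(4d)$, and so
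$$\left|\left\{y\in Y:\ \phi(y)\ge\frac{\|\phi\|_\infty\|y\|_2}{2d}\right\}\right|\ge\frac{|X|}{4(n+1)}.\tag{2}$$

Call $y\in\mathbb R^d$ *accepted* if $\lambda(y)>0$ and $O(x)=1$, where $\bar x=A^{-1}y/\lambda(y)$. Call a direction $v$ *free* if both $c+Lv$ and $c-Lv$ are accepted. Two queries test whether a direction is free. Free directions take the place of the variables that do not occur in a term.

**Claim 2.**

(i) If $v$ is within $\ell_1$ distance $d\mu$ of the common kernel of $\lambda,\sigma_1,\dots,\sigma_k$, then $v$ is free.

(ii) If $v$ is free, then $|\tau_j(v)|\le3\|\tau_j\|_\infty/L$ for every $j$.

*Proof.* (i) Let $\phi\in\{\lambda,\sigma_1,\dots,\sigma_k\}$. By (U1), $\phi$ is positive on $Y$, and in particular it is nonzero. By (1),
$$\phi(c\pm Lv)\ge\|\phi\|_\infty\left(\frac1{2d^2}-Ld\mu\right)>0 .$$
Both vectors are accepted by (U2).

(ii) Both $\lambda$ and, by (U3), $\tau_j+r\lambda$ are nonnegative at $c\pm Lv$. Therefore
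$$L|\lambda(v)|\le\lambda(c)\qquad\text{and}\qquad L|(\tau_j+r\lambda)(v)|\le\tau_j(c)+r\lambda(c).$$
It follows that $L|\tau_j(v)|\le\tau_j(c)+2r\lambda(c)$. By (U1), $r\lambda(c)\le\tau_j(c)$. Finally, $\tau_j(c)\le\|\tau_j\|_\infty$ because $\|c\|_1\le1$. ∎

The radius $r$ has cancelled, and the algorithm will not need to know it. Let $\Gamma$ be the set of multiples of $\mu$ in $[-1,1]$.

**Procedure Cones($X$).**

1. Compute $V$, $A$ and $c$ as above.
2. By exhaustive search, find $I\subseteq[d]$ with $|I|\le k+1$ such that, for every $i\notin I$, some direction
$$v_i=e_i-\sum_{l\in I}a_{il}e_l,\qquad a_{il}\in\Gamma,$$
is free. For each $I$, the search for each $v_i$ is done separately.
3. For every choice of $(g_l)_{l\in I}\in\Gamma^I$, define a functional $g$ by setting $g_i=\sum_{l\in I}a_{il}g_l$ for $i\notin I$. Output the set
$$C_g=\left\{x\in\mathbb R^n:\ \bar x\in V,\ \ g(A\bar x)\ge\frac{\|A\bar x\|_2}{4d}\right\}.$$

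**Claim 3.** Cones($X$) runs in time $n^{O(k)}\mathrm{poly}(|X|,B)$ and outputs $n^{O(k)}$ sets. For every $j$, one of them is contained in $H_j$ and contains at least $|X|/(4n+4)$ points of $X$.

*Proof.* The bounds on time and output size follow from $|\Gamma|=O(d^5)$.

To see that step 2 succeeds, take a basis of the span of $\lambda,\sigma_1,\dots,\sigma_k$ as the rows of a matrix. Let $I$ index the columns of a full-size square submatrix of largest absolute determinant. This is the barycentric spanner construction of Awerbuch and Kleinberg (2008). By Cramer's rule, every other column is a combination of these columns with coefficients in $[-1,1]$. For each $i\notin I$ this gives a kernel vector of the required form, with real coefficients. Rounding them to $\Gamma$ moves the vector by at most $d\mu$ in $\ell_1$. The result is free by Claim 2(i).

Now consider whichever $I$ and $v_i$ the search finds. Fix $j$ and put $\tau=\tau_j/\|\tau_j\|_\infty$. This is well defined because $\tau_j$ is positive on $Y$. Some $g$ in step 3 has $|g_l-\tau(e_l)|\le\mu$ for all $l\in I$. For $i\notin I$, Claim 2(ii) gives
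$$|g_i-\tau(e_i)|\le\sum_{l\in I}|a_{il}|\,|g_l-\tau(e_l)|+|\tau(v_i)|\le d\mu+\frac3L\le\frac1{4d^2}.$$
Consequently $|g(y)-\tau(y)|\le\|y\|_2/(4d)$ for every $y\in\mathbb R^d$. Every $x\in C_g$ therefore has $\tau(A\bar x)\ge0$, which means $x\in H_j$. Also, every example counted in (2) for $\phi=\tau$ belongs to $C_g$. ∎

We cannot tell which output belongs to which halfspace. We try all of them and let the negative examples remove the bad choices.

**Algorithm 2.** *Input:* $k$ and a sample $S$ of size $m$.

1. Let $X$ be the set of positive examples in $S$, and let $h=\emptyset$.
2. While $X\neq\emptyset$:
   - Start with the single region $\mathbb R^n$.
   - Repeat $k$ times: discard the regions disjoint from $X$, and replace each remaining region $W$ by all the regions $W\cap C$ with $C\in\mathrm{Cones}(W\cap X)$.
   - Among the final regions that contain no negative example of $S$, choose one with the most points of $X$. Add it to $h$ and remove its points from $X$.
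3. Return $h$.

**Theorem 2.** For every $r\ge0$, Algorithm 2 learns intersections of $k$ halfspaces in $\mathbb R^n$ in the UBQ model. It uses $n^{O(k)}\cdot\tilde O(1/\epsilon)$ examples and time $n^{O(k^2)}\mathrm{poly}(B,1/\epsilon)$.

*Proof.* In an iteration of step 2, follow the branch that at level $j$ chooses the set given by Claim 3 for $H_j$. Its final region is contained in $K$, so it contains no negative example. It contains at least a $(4n+4)^{-k}$ fraction of $X$. The algorithm therefore stops after at most $R=\lceil(4n+4)^k\ln m\rceil+1$ iterations, with a hypothesis consistent with $S$.

Each $C_g$ is an intersection of three inequalities of degree at most two:
$$\mathrm{dist}(\bar x,V)^2\le0,\qquad g(A\bar x)\ge0,\qquad 16d^2g(A\bar x)^2\ge\|A\bar x\|_2^2 ,$$
where $A$ is extended linearly to $\mathbb R^{n+1}$. Thus $h$ belongs to a fixed class of VC dimension $O(n^2kR\log(kR))$. Since $R$ grows only logarithmically with $m$, Fact 2 applies with $m=n^{O(k)}\tilde O(1/\epsilon)$.

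Each iteration examines $n^{O(k^2)}$ regions. Every call to Cones receives a subset of the original examples, so bit lengths do not accumulate from one level to the next. ∎

### 4.3 Lower Bounds

We use a standard cryptographic assumption (see Ishai et al., 2008; Jain, Lin and Sahai, 2021).

**Assumption (local pseudorandom generators).** For some $\alpha>0$ there are maps $\{0,1\}^q\to\{0,1\}^{\lceil q^{1+\alpha}\rceil}$, with each output bit depending on $O(1)$ input bits, whose output on a uniform input cannot be distinguished from uniform with non-negligible advantage by polynomial-size circuits.

**Theorem 3.** Under this assumption, for every $\gamma>0$, neither of the following classes is efficiently learnable in the IBQ model with $r=1$:

1. monotone DNF formulas over $\{0,1\}^n$ with at most $n^\gamma$ terms;
2. intersections of at most $n^\gamma$ halfspaces in $\mathbb R^n$.

The same therefore holds in the UBQ and false-positive models.

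Both parts come from one construction. It has three secret formulas, and between them two functions that can be queried without making prediction possible.

**Claim 4.** For every integer $t\ge5$ there is a constant $\Delta$ such that, for each $q$, one can randomly generate

- monotone DNFs $f_0,f_1,f_2$ on $N=\Delta q^3$ variables, each with at most $q^2$ terms,
- functions $Q_1,Q_2:\{0,1\}^N\to\{0,1\}$, and
- a distribution $\mathcal E$ of pairs $(x,y)\in\{0,1\}^N\times\{0,1\}$,

with the properties below. An *adversary* is a randomized circuit family of size $\mathrm{poly}(q)$ that makes at most $q^{t-4}$ calls to $\mathcal E,Q_1,Q_2$ and then outputs a hypothesis circuit.

**(a)** With probability $1-o(1)$, for every $(x,y)$ in the support of $\mathcal E$, all three formulas equal $y$ at $x$ and at every neighbour of $x$.

**(b)** For every adversary, with probability $1-o(1)$, every point $x$ that it submits to $Q_1$ or $Q_2$ satisfies
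$$f_0(x)\le Q_1(x)\le f_1(x)\le Q_2(x)\le f_2(x).\tag{3}$$

**(c)** For every adversary, its hypothesis predicts $y$ from $x$ on a fresh pair with probability at most $1/2+o(1)$.

*Proof.* Constants in this proof may depend on $t$.

**Step 1: one copy.** Compose the generator with itself a constant number of times, and keep only outputs that use its most common predicate. This gives a constant $\ell$ and a pseudorandom generator $G$ with seed length $q$ and outputs indexed by $e\in[q]^t$, of the form
$$G(s)_e=P\big(s[j_1(e)],\dots,s[j_\ell(e)]\big).$$
Draw independent uniform *keys* $s_{a,i}\in\{0,1\}^q$ for $a\in[t]$ and $i\in[q]$. They define a *table*
$$F(e)=\bigoplus_{a=1}^tG(s_{a,e_a})_e,\qquad e\in[q]^t .$$
This table has polynomial size. It is pseudorandom, by a hybrid argument over the keys.

A copy has coordinates $(a,p,i,j)\in[t]\times[\ell]\times[q]\times[q]$. They form $\Delta=t\ell$ *blocks*, indexed by $(a,p)$. The *colour* of $(a,p,i,j)$ is the key bit $s_{a,i}[j]$. The set
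$$Z(e)=\{(a,p,e_a,j_p(e)):a\in[t],\ p\in[\ell]\}$$
has one coordinate in each block. The entry $F(e)$ is a fixed function $\Phi$ of their $\Delta$ colours.

Call a set $Z$ of coordinates *alive* if there is a pattern $b\in\Phi^{-1}(1)$ such that every element of $Z$ has the colour that $b$ assigns to its block. In particular, $Z(e)$ is alive exactly when $F(e)=1$.

**Step 2: replication.** Take $q$ copies with independent keys and tables $F_1,\dots,F_q$. For $x\in\{0,1\}^N$, let $Z_c(x)$ be the set of coordinates of copy $c$ at which $x$ is zero.

To sample from $\mathcal E$, choose a uniform bit $y$. Independently for each $c$, choose $e^c$ uniformly from $F_c^{-1}(y)$. Let $x$ be the point with $Z_c(x)=Z(e^c)$ for all $c$.

Except with negligible probability, every table takes each value on at least a third of its entries. In the exceptional case define $\mathcal E$ arbitrarily. Rejection sampling with $q$ trials per copy therefore simulates $\mathcal E$ from the tables with negligible error.

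A *check* consists of a uniformly random copy $c$ and an independent uniform *mark* in $\{0,1\}$ for each of its coordinates. A point $x$ passes the check if $Z_c(x)$ is alive and, within each block, all its elements have the same mark.

A check is a monotone DNF with at most $4^\Delta$ terms. Indeed, choose a colour pattern in $\Phi^{-1}(1)$ and a mark pattern, and require $x$ to be 1 on every coordinate of the copy that disagrees with either pattern.

For fixed keys, the probability that $x$ passes a random check is
$$\pi(x)=\frac1q\sum_c w(Z_c(x))\cdot\mathbf 1[Z_c(x)\text{ is alive}],$$
where $w(Z)=2^{\nu(Z)-|Z|}$ and $\nu(Z)$ is the number of blocks that $Z$ meets. Note that $w(Z)\le\min(1,2^{\Delta-|Z|})$.

**Step 3: estimating $\pi$ without the keys.** Fix a constant $\delta>0$. We construct an efficient estimator $\hat\pi(x)$ that reads $O(1)$ entries of each table and has the following property.

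> (∗) A polynomial-size circuit that is given all the tables outputs an $x$ with $|\hat\pi(x)-\pi(x)|>\delta$ only with negligible probability.

For a set $Z$ in one copy, let $U(Z)$ be the set of key names $(a,i)$ that occur in its coordinates. Put
$$E(Z)=\{e:(a,e_a)\in U(Z)\text{ for all }a\},$$
so that $|E(Z)|\le|Z|^t$. Let $\rho(Z,F)$ be the probability that $Z$ is alive under fresh uniform keys, conditioned on their table agreeing with $F$ on $E(Z)$. Set it to 0 if this condition is impossible.

Choose a constant $J$ with $2^{\Delta-J}\le\delta/2$. When $|Z|\le J$, the events that define $\rho$ involve at most $J+\Delta J^t$ key bits. So $\rho$ can be computed by enumeration from at most $J^t$ table entries. Writing $Z_c=Z_c(x)$, define
$$\hat\pi(x)=\frac1q\sum_{c:\,|Z_c|\le J}w(Z_c)\,\rho(Z_c,F_c).$$

To prove (∗), first fix a set $Z$ with $|Z|\le J$. We claim that the two pairs
$$\big(F,\ \mathbf 1[Z\text{ is alive}]\big)\qquad\text{and}\qquad\big(F,\ \mathrm{Bernoulli}(\rho(Z,F))\big)\tag{4}$$
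are computationally indistinguishable. In both pairs, replace $G(s_{a,i})$ by an independent uniform string for every $(a,i)\notin U(Z)$. Each pair can be generated efficiently from these strings and the keys in $U(Z)$, so the replacement is undetectable.

After the replacement, the entries of $F$ outside $E(Z)$ are uniform, mutually independent, and independent of the keys in $U(Z)$. The entries on $E(Z)$ and the aliveness of $Z$ are functions of those keys and have not changed. Thus, given the entire table, $Z$ is alive with probability exactly $\rho(Z,F)$. The two modified pairs have the same distribution, which proves the claim. Security holds against nonuniform circuits, so the negligible bound is uniform over $Z$.

Next, let $Z$ be chosen by a polynomial-size circuit from $F$. Split a distinguisher's advantage according to the value of $Z$. There are only polynomially many sets of size at most $J$, and each contributes a negligible amount by the fixed case. So the pairs in (4) remain indistinguishable.

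Finally, let a circuit choose $x$ from all the tables. Consider the sum
$$\Sigma=\frac1q\sum_{c:\,|Z_c|\le J}w(Z_c)\,\mathbf 1[Z_c\text{ is alive}].$$
Replace its indicators, one copy at a time, by independent coins of bias $\rho(Z_c,F_c)$. Each replacement changes $\Pr[|\Sigma-\hat\pi(x)|>\delta/2]$ negligibly, because a distinguisher for that copy can generate all the other copies itself. After the last replacement, Hoeffding's inequality bounds this probability by $2e^{-\delta^2q/2}$. The original sum differs from $\pi(x)$ by at most $\delta/2$. This proves (∗).

**Step 4: the formulas.** Put $\beta_0=1/(2\Delta)$. For $i=1,2$ in turn, choose a constant $\delta_i\in(0,1/3)$ and then a constant $\beta_i\in(0,\beta_0]$ such that
$$(3\delta_i)^{\beta_{i-1}}\le2^{-t}\qquad\text{and}\qquad\delta_i^{\beta_i}\ge2^{-1/2}.$$
Let $m_i=\lfloor\beta_i\log_2q\rfloor$. The formula $f_i$ is an OR of $q$ *panels*, each of which is an AND of $m_i$ checks. All checks are drawn independently. Expanding gives at most $q\cdot4^{\Delta m_i}\le q^2$ monotone terms.

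Take the estimator of Step 3 with $\delta=\min(\delta_1,\delta_2)$, and set
$$Q_i(x)=\mathbf 1[\hat\pi(x)\ge2\delta_i].$$

**Step 5: property (a).** A sample point with $y=1$ passes every check, and one with $y=0$ fails every check. A flip affects only one copy. So it suffices that every panel involves at least two copies, and that for each copy, each $f_i$ has a panel avoiding it. These conditions fail with probability at most
$$\sum_{i=0}^2\big(q^{2-m_i}+q(m_i/q)^q\big)=o(1).$$

**Step 6: property (b).** The adversary's interaction can be simulated efficiently from the tables. By (∗), all its queries satisfy $|\hat\pi-\pi|\le\delta$, except with negligible probability. The interaction is independent of the checks. Fix the keys and such an interaction, and draw the checks afterwards.

If $Q_i(x)=0$, then $\pi(x)\le3\delta_i$, and
$$\Pr[f_{i-1}(x)=1]\le q(3\delta_i)^{m_{i-1}}=O(q^{1-t}).$$
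If $Q_i(x)=1$, then $\pi(x)\ge\delta_i$, and
$$\Pr[f_i(x)=0]\le(1-q^{-1/2})^q\le e^{-\sqrt q}.$$
A union bound over at most $q^{t-4}$ queries gives (b).

**Step 7: property (c).** With rejection sampling, the whole prediction experiment is an efficient randomized function of the tables. We may therefore replace them by uniformly random tables at negligible cost.

For large $q$, the interaction reads at most $q^{t-3}$ entries of each table. The fresh example uses $q$ uniform trial indices in each of the $q$ tables. With probability $1-O(1/q)$, these indices are unread and are distinct within each table. On this event their entries are independent fair bits, so the pattern of trials whose entry equals $y$ is independent of $y$. Hence $y$ is a fair bit given $x$ and the adversary's view. ∎

*Proof of Theorem 3.* Suppose that an efficient learner exists, and run it with $\epsilon=1/4$. For each class we will define a target, a conversion of the examples of $\mathcal E$, and a rule that answers a query with at most two calls to $Q_1,Q_2$. We will verify two statements.

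1. Under (a), the converted examples are correctly labelled and lie outside $\partial_1$.
2. With probability $1-o(1)$, every simulated answer is permitted by the IBQ model.

These statements give a contradiction, as follows. Define an admissible oracle that uses the simulated answer wherever it is permitted, and the true label elsewhere. With this oracle, the learner predicts a fresh label with probability at least $(3/4)^2=9/16$. Its run agrees with the simulated run with probability $1-o(1)$. This contradicts (c), provided the simulation makes at most $q^{t-4}$ calls.

To meet that bound, note that for large $q$ both targets below have at most $q^4$ terms or halfspaces. Adding irrelevant coordinates until $n=\lceil q^{4/\gamma}\rceil$ puts them in the required class, where we may assume $\gamma\le1$. All size parameters are then bounded, for large $q$, by a power of $q$ that does not depend on $t$. So the learner makes at most $q^C$ calls for an integer $C$ independent of $t$, and we take $t=C+5$.

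Observe that "?" is permitted whenever both labels occur within distance 1 of the query.

**Monotone DNF.** Add four variables $u,v,z_1,z_2$, and let
$$h^\star=(u\wedge f_1)\ \vee\ (v\wedge f_0)\ \vee\ (u\wedge z_1\wedge f_2)\ \vee\ (z_1\wedge z_2).$$
Convert $(x,y)$ by setting $u=v=1$ and $z_1=z_2=0$, keeping the label $y$.

If $y=1$, the first two disjuncts hold, and by (a) one flip cannot falsify both. If $y=0$, then by (a) all the $f_i$ remain 0 after one flip, and so does $z_1\wedge z_2$. This proves statement 1.

Answer a query by the first applicable rule below. We check each answer assuming (3).

- If $z_1=z_2=1$, or if $u=Q_1(x)=1$, answer 1. This is the true label.
- If $z_1=z_2=0$, and either $Q_2(x)=0$ or $u=Q_1(x)=0$, answer 0. In both cases $f_0(x)=0$ and $u\wedge f_1(x)=0$, so this is the true label.
- Otherwise answer "?".

In the last case we must find both labels nearby. Since the first rule did not apply, $z_1\wedge z_2=0$, and either $u=0$ or $f_0(x)=0$. If $u=0$, setting $v=0$ gives a negative point. If $f_0(x)=0$, setting $u=0$ gives one.

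If one of $z_1,z_2$ is 1, setting the other to 1 gives a positive point. Otherwise, since the second rule did not apply, $Q_2(x)=1$, and either $u=1$ or $Q_1(x)=1$. If $u=1$, set $z_1=1$ and use $f_2(x)=1$. If $Q_1(x)=1$, set $u=1$ and use $f_1(x)=1$. Statement 2 now follows from (b).

**Intersections of halfspaces.** We work with points $(\xi,u)\in\mathbb R^N\times\mathbb R$ and write $\xi(T)=\sum_{i\in T}\xi_i$. Put
$$\theta_0=5N,\qquad\theta_1=2^{q+3}N\theta_0,\qquad\theta_2=8N\theta_1 .$$
These numbers have $O(q)$ bits. Draw a secret $u^*$ uniformly from $\{i2^{-q-2}:0\le i<2^q\}\subset[0,\frac14)$. The target $K$ is defined by
$$\begin{aligned}
&\text{(K0)}&&\xi_i\ge0\ \text{ for all } i,\quad |u|\le\tfrac54,\\
&\text{(K1)}&&\xi(T)\ge\theta_0&&\text{for every term $T$ of } f_0,\\
&\text{(K2)}&&\xi(T)\ge\theta_1|u-u^*|&&\text{for every term $T$ of } f_1,\\
&\text{(K3)}&&\xi(T)\ge\theta_2\left(|u|-\tfrac12\right)&&\text{for every term $T$ of } f_2 .
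\end{aligned}$$
Each constraint with an absolute value is a pair of linear inequalities. So $K$ is an intersection of $O(q^3)$ halfspaces.

Convert $(x,y)$ to the point with $u=0$, with $\xi_i=2$ where $x_i=1$, and with $\xi_i=\theta_2+2$ where $x_i=0$. Its label is $1-y$.

Consider the ball of radius $5/4$ around this point. If $y=1$, some term of $f_0$ has $\xi(T)<4N$ throughout the ball, so the ball is disjoint from $K$. If $y=0$, then throughout the ball (K0) holds and every term has $\xi(T)\ge\theta_2$, so the ball lies in $K$. This proves statement 1.

Answer 0 to any query that violates (K0). For any other query, let $x^\theta\in\{0,1\}^N$ have a 1 exactly where $\xi_i<\theta$. For any monotone DNF $f$:

- if $f(x^\theta)=1$, some term of $f$ has $\xi(T)<N\theta$;
- if $f(x^\theta)=0$, every term of $f$ has $\xi(T)\ge\theta$.

Compute $A_1=Q_1(x^{\theta_0})$ and $A_2=Q_2(x^{2\theta_1})$. The rules below do not use $u^*$. Hence, except with probability at most $q^C2^{-q}$, every simulated query has $|u-u^*|\ge2^{-q-3}$. Assume this, and assume (3) at both rounded points.

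*Case $A_1=1$.* Answer 0. Some term of $f_1$ has $\xi(T)<N\theta_0\le\theta_1|u-u^*|$, so (K2) fails.

*Case $A_1=0$ and $A_2=0$.* Here (K1) holds, and every term of $f_1$ has $\xi(T)\ge2\theta_1$. Thus $(\xi,u')\in K$ whenever $|u'|\le\frac12$. If $|u|\le\frac12$, answer 1. Otherwise answer "?". The query is then within distance 1 of one of the positive points $(\xi,\pm\frac12)$, and within distance 1 of a point that violates (K0).

*Case $A_1=0$ and $A_2=1$.* Here (K1) holds, so $(\xi,u^*)\in K$. Also, some term of $f_2$ has $\xi(T)<2N\theta_1=\theta_2/4$, so $(\xi,u')\notin K$ whenever $|u'|\ge\frac34$. If $|u|\ge\frac34$, answer 0. Otherwise answer "?". The query is then within distance 1 of the positive point $(\xi,u^*)$, and within distance 1 of one of the negative points $(\xi,\pm\frac34)$.

Together with (b), this proves statement 2. ∎

## 5 Conclusion and Future Work

An oracle that cannot be trusted near the boundary still makes any constant number of halfspaces learnable in polynomial time. Assuming local pseudorandom generators, it does not do so for general polytopes or for monotone DNF, even when it never gives a wrong answer. For monotone DNF, hardness appears at the smallest nontrivial radius.

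Several questions remain. Our bounds do not decide the range between a constant number of halfspaces and $n^{\Omega(1)}$ of them. Is time $f(k)\cdot\mathrm{poly}(n)$ possible for some function $f$? Can the hypothesis in Theorem 2 be made an intersection of halfspaces? The hard polytopes have polynomial bit length but exponentially large coefficients. Does the IBQ lower bound persist when the radius of the data is polynomial in $n$ and $r=1$?
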